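\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\allowdisplaybreaks

\DeclareMathOperator{\hilb}{hilb}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\mean}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\rec}{R^{(1)}}
\newcommand{\rep}{R^{(2)}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\title{Repetition times and R\'enyi entropies: \\
  Sharp constants without summable mixing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The repetition time is the first position at which some string of
  length $k$ occurs for the second time. D\k{e}bowski bounded its
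  logarithm by the min-entropy for stationary processes over a finite
  alphabet with a summable mixing rate $\phi(n)$. We show that half of
  the collision entropy is an almost sure upper bound, up to a
  logarithmic error, whenever $\phi(n)\to 0$. For a finite alphabet,
  under the same assumption, the law of the recurrence time determines
  the repetition time up to a power of $k$. Under the condition
  $\beta(n)=O(n^{-b})$, the best constant in front of the R\'enyi
  entropy of order $\gamma>1$ is $\max\{1/2,(1+1/b)(1-1/\gamma)\}$.
  The same is true under $\alpha(n)=O(n^{-b})$ if $\gamma\ge 2$ or
  $b\ge 2$. We also extend D\k{e}bowski's inequality for Hilberg
  exponents from short memory to a variance condition that admits long
  memory, and we show that it fails for general ergodic processes.
\end{abstract}

\section{Introduction}
\label{secIntro}

A source over a finite alphabet must sooner or later repeat a string
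of a given length. This article asks how late that can happen when the
entropies and the mixing rates of the source are known. Our starting
point is the main theorem of D\k{e}bowski \cite{Debowski23}.

Let $(X_i)_{i\in\mathbb{Z}}$ be a stationary process over a countable
alphabet and write $X_j^k:=(X_j,\ldots,X_k)$. The recurrence time and
the repetition time are
\begin{align}
  \rec_k&:=\inf\{i\ge 1: X_{i+1}^{i+k}=X_1^k\},
  \\
  \rep_k&:=\inf\{i\ge 1: X_{i+1}^{i+k}=X_{j+1}^{j+k}
  \text{ for some } 0\le j<i\}.
\end{align}
If $L^{(2)}_n$ is the length of the longest repeated substring of
$X_1^n$, then $\rep_k>n$ is equivalent to $L^{(2)}_{n+k}<k$. We use
this duality to quote all earlier results in terms of times.

Logarithms are natural. The R\'enyi entropy of order
$\gamma\in(1,\infty)$ is
$H_\gamma(X):=\frac{1}{1-\gamma}\log\sum_x P(X=x)^\gamma$. The case
$\gamma=2$ is the collision entropy, and the min-entropy is
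$H_\infty(X):=-\log\max_x P(X=x)$. These satisfy
\begin{align}
  \label{Renyi}
  (1-1/\gamma)H_\gamma(X)\le H_\infty(X)\le H_\gamma(X).
\end{align}
With $A$ ranging over $\sigma(X_{-\infty}^0)$ and $B$ over
$\sigma(X_n^\infty)$, put
\begin{align}
  \alpha(n)&:=\sup_{A,B}|P(A\cap B)-P(A)P(B)|,
  &
  \phi(n)&:=\sup_{A,B}|P(B|A)-P(B)|.
\end{align}
Let $\beta(n)$ be the total variation distance, normalized to $[0,1]$,
between the joint law of $(X_{-\infty}^0,X_n^\infty)$ and the product
of its marginals. These rates are non-increasing and
$\alpha(n)\le\beta(n)\le\phi(n)$ \cite{Bradley05}.

We first review what is known. For ergodic processes over a finite
alphabet, the Shannon entropy rate governs the recurrence time
\cite{WynerZiv89,OrnsteinWeiss93}, but it does not govern the
repetition time \cite{Shields92}. The birthday paradox suggests
instead that
\begin{align}
  \label{Birthday}
  \log\rep_k\approx\tfrac12 H_2(X_1^k).
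\end{align}
Szpankowski \cite{Szpankowski93} proved this law for finite alphabets
and a square-summable $\psi$-mixing rate. For Gibbs measures, it is
due to Collet, Giardin\`a, and Redig \cite{ColletOther09} and to Zhao
\cite{Zhao23}. Recently, Shaabanian \cite[Theorem 2.9]{Shaabanian26}
obtained the upper bound in (\ref{Birthday}) under exponential
$\phi$-mixing or polynomial $\psi$-mixing, and noted that the argument
does not reach $\alpha$-mixing \cite[Remark 2.10]{Shaabanian26}.
Matches between two independent sequences are easier to handle. For
those, exponential $\alpha$-mixing suffices \cite{BarrosOther19}, and
some slowly mixing systems can be treated by inducing
\cite{RousseauTodd22}. A birthday bound for finite Markov chains was
given in \cite{KimOther10}.

D\k{e}bowski \cite{Debowski23} took a different route. Define the
Hilberg exponent and the counts of strings by
\begin{align}
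  \hilb a_k&:=\limsup_{k\to\infty}\frac{\log\max\{1,a_k\}}{\log k},
  &
  F_n(x_1^k)&:=\sum_{i=0}^{n-1}\ind{X_{i+1}^{i+k}=x_1^k}.
\end{align}
A process has \emph{short memory} if
$\var F_n(x_1^k)\le\gamma_k\mean F_n(x_1^k)$ for all $n$ and $x_1^k$,
where $\hilb\log\gamma_k=0$. His main theorem states that, over a
finite alphabet, short memory implies
\begin{align}
  \label{Source}
  \hilb\log\rep_k\le\hilb H_\infty(X_1^k)\quad\text{a.s.}
\end{align}
Short memory holds if $\sum_n\phi(n)<\infty$, and in that case his
proof yields $\log\rep_k\le H_\infty(X_1^k)+O(\log k)$.

We improve on this in three theorems. An almost sure bound with a term
$O(\cdot)$ is meant to hold for all sufficiently large $k$, with a
non-random constant that may depend on the process and on the
parameters. For $b\in(0,\infty]$ and $\gamma\in(1,\infty]$, let
\begin{align}
  c(b,\gamma):=\max\left\{\frac12,
  \left(1+\frac1b\right)\left(1-\frac1\gamma\right)\right\}.
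\end{align}

\begin{theorem}
  \label{theoOne}
  Let $(X_i)_{i\in\mathbb{Z}}$ be a stationary process over a
  countable alphabet, let $\gamma\in(1,\infty]$, and let
  $b\in(0,\infty)$. The bound
  \begin{align}
    \label{MainOne}
    \log\rep_k\le c\,H_\gamma(X_1^k)
    +O\big(\log(k+H_\gamma(X_1^k))\big)\quad\text{a.s.}
  \end{align}
  holds in each of the following cases:
  \begin{enumerate}
  \item[(i)] $\phi(n)\to 0$ and $c=c(\infty,\gamma)$;
  \item[(ii)] $\beta(n)=O(n^{-b})$ and $c=c(b,\gamma)$;
  \item[(iii)] $\alpha(n)=O(n^{-b})$ and
    $c=\max\{c(b,\gamma),2/(2+b)\}$.
  \end{enumerate}
  The constants in (i) and (ii) cannot be lowered, even for finite
  alphabets. Neither can the constant in (iii) when it equals
  $c(b,\gamma)$, which is the case if $\gamma\ge 2$ or $b\ge 2$.
\end{theorem}
\noindent
\emph{Remark 1:} For a finite alphabet, the error is $O(\log k)$. Thus
we have, almost surely,
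\begin{align}
  \phi(n)\to 0
  &\implies \log\rep_k\le\tfrac12H_2(X_1^k)+O(\log k),
  \\
  \alpha(n)=O(n^{-b})
  &\implies \log\rep_k\le\tfrac{1+b}{2b}H_2(X_1^k)+O(\log k).
\end{align}
The first line needs neither the summable rate of \cite{Debowski23}
nor the exponential rate of \cite{Shaabanian26}. It also replaces
$H_\infty$ with $H_2/2$, which is never larger and is half as large
for a fair coin.
\\
\emph{Remark 2:} When $2/(2+b)>c(b,\gamma)$, we do not claim that the
constant in (iii) is optimal.

Entropies give no matching lower bound under these hypotheses. Example
\ref{exCopy} below shows that $\log\rep_k$ can be an arbitrarily small
fraction of $H_\infty(X_1^k)$ even if $\phi(n)$ decays exponentially.
So the lower half of (\ref{Birthday}), which is also stated in
\cite{Shaabanian26}, requires more than exponential decay of $\phi(n)$
as defined here. The correct scale comes from the lower tail of the
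recurrence time. Define
\begin{align}
  N_k:=\min\{n\ge 1: nP(\rec_k\le n)\ge 1\},
\end{align}
which is finite by the Poincar\'e recurrence theorem.

\begin{theorem}
  \label{theoTwo}
  Let $(X_i)_{i\in\mathbb{Z}}$ be a stationary process over a finite
  alphabet. If $\phi(n)\to 0$ then
  \begin{align}
    \log\rep_k=\log N_k+O(\log k)\quad\text{a.s.}
  \end{align}
  If $\beta(n)=O(n^{-b})$ for some $b>0$ then
  \begin{align}
    \log N_k-O(\log k)\le\log\rep_k\le
    \left(1+\frac1b\right)\log N_k+O(\log k)\quad\text{a.s.},
  \end{align}
  and the factor $1+1/b$ cannot be lowered.
\end{theorem}

The last theorem returns to Hilberg exponents and needs no mixing.

\begin{definition}[memory of order $\theta$]
  Let $\theta\in(0,1]$. A stationary process has memory of order
  $\theta$ if there are numbers $\Gamma_k\ge 1$ with
  $\hilb\log\Gamma_k=0$ such that, for all $n$ and $x_1^k$,
  \begin{align}
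    \var\big(F_n(x_1^k)/n\big)\le\Gamma_k\,e^{-(\log n)^\theta}.
  \end{align}
\end{definition}

\begin{theorem}
  \label{theoThree}
  If a stationary process over a countable alphabet has memory of
  order $\theta$ then
  \begin{align}
    \label{MainThree}
    \hilb\log\rep_k\le\theta^{-1}\hilb H_\infty(X_1^k)\quad\text{a.s.}
  \end{align}
  For all $\theta,s\in(0,1)$, there is a binary process with
  $\beta(n)=O(e^{-(\log n)^\theta})$ and with memory of order $\theta$
  such that $\hilb H_\infty(X_1^k)=\theta s$ and $\hilb\log\rep_k=s$
  almost surely.
\end{theorem}
\noindent
\emph{Remark:} Short memory implies memory of order $1$, so Theorem
\ref{theoThree} contains D\k{e}bowski's theorem. Moreover,
(\ref{Source}) persists if the process has memory of every order
$\theta<1$. This covers bounds in the form of Taylor's law,
$\var F_n\le\gamma_k(\mean F_n+(\mean F_n)^{2-\delta})$ with
$\delta\in(0,1)$ and $\hilb\log\gamma_k=0$. That law was named as an
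obstacle in \cite{Debowski23}. Inequality (\ref{MainThree}) itself is
elementary, and the substance lies in its sharpness: no single order
$\theta<1$ suffices for (\ref{Source}). In particular, (\ref{Source})
fails for some ergodic processes, as suspected in \cite{Debowski23}.

The article proceeds as follows. Section \ref{secBirthday} proves two
birthday lemmas for nearly uniform sequences. Section \ref{secUpper}
reduces the repetition time to that setting. Section \ref{secSandwich}
compares the repetition time with $N_k$. Section \ref{secLower}
constructs the extremal processes. Section \ref{secFinal} treats
Hilberg exponents and collects the theorems.

\section{Birthday lemmas}
\label{secBirthday}

In this section, $W$ is a set of $M$ elements and
$(V_i)_{i\in\mathbb{Z}}$ is a stationary process with values in
$W\cup\{*\}$, where $*$ is a blank. Its mixing rates are $\alpha_V$
and $\beta_V$. We put $q(w):=P(V_0=w)$ for $w\in W$ and $q(*):=0$, and
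we assume
\begin{align}
  \label{Flat}
  q(W)\ge 1/4,\qquad q(w)\le 4/M\quad\text{for all } w\in W.
\end{align}
Given $n$, let $u$ be the probability that some element of $W$ occurs
twice among $V_1,\ldots,V_{3n}$. Let $S:=W\cap\{V_1,\ldots,V_n\}$, and
let $\tilde S$ be the same set for an independent copy $\tilde V$ of
$V$. By (\ref{Flat}),
\begin{align}
  \label{Lambda}
  P(w\in\tilde S)\le 4\lambda,\qquad q(\tilde S)\le 4\lambda,
  \qquad\text{where }\lambda:=n/M.
\end{align}

The usual proofs of birthday bounds estimate the variance of the
number of matches \cite{BarrosOther19,KimOther10,Shaabanian26}, which
calls for quantitative mixing. In the first lemma, we avoid this by
the classical decomposition according to the last visit.

\begin{lemma}
  \label{lemBeta}
  Let $n=\lceil\sqrt M\rceil$. If $\beta_V(1)\le 1/300$ then
  $u>1/300$.
\end{lemma}
\begin{proof}
  Put $v:=P(S\cap\tilde S\ne\emptyset)$. Comparing the law of
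  $(V_1^n,V_{n+1}^{2n})$ with the product law gives
  $v\le u+\beta_V(1)$. Splitting according to the last $i\le n$ with
  $V_i\in\tilde S$ and using stationarity, we get
  \begin{align}
    v\ge nP(V_0\in\tilde S,\ S\cap\tilde S=\emptyset)=n\mean f(V_0,S),
  \end{align}
  where $f(w,A):=P(w\in\tilde S,\ A\cap\tilde S=\emptyset)$. By
  (\ref{Lambda}), $f$ takes values in $[0,4\lambda]$. Hence replacing
  $V_0$ with an independent copy costs at most $4\lambda\beta_V(1)$,
  that is,
  \begin{align}
    \mean f(V_0,S)\ge
    \mean\big[q(\tilde S)\ind{S\cap\tilde S=\emptyset}\big]
    -4\lambda\beta_V(1).
  \end{align}
  Let $Q:=\sum_{i=1}^n q(\tilde V_i)$. Then $Q\le 4\lambda$, and
  $\mean Q=n\sum_w q(w)^2\ge\lambda/16$ by the Cauchy-Schwarz
  inequality. The variable in square brackets equals $Q$ outside an
  event of probability at most $u+v$. Therefore
  \begin{align}
    v\ge n\lambda\left(\tfrac1{16}-4u-4v-4\beta_V(1)\right).
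  \end{align}
  Suppose that $u\le 1/300$. Then $v\le 2/300$. Since $n\lambda\ge 1$,
  the right-hand side is at least $1/16-16/300>2/300$, a
  contradiction.
\end{proof}

The rate $\alpha$ does not control total variation, but it does
control inner products, regardless of the dimension. An inequality of
this kind is due to Dehling and Philipp.

\begin{lemma}[cf.\ \cite{DehlingPhilipp82}]
  \label{lemHilbert}
  Let $\xi$ and $\zeta$ be functions of $V_{-\infty}^0$ and
  $V_j^\infty$, respectively, with finitely many values in a real
  Hilbert space. Then
  \begin{align}
    |\mean\langle\xi,\zeta\rangle-\langle\mean\xi,\mean\zeta\rangle|
    \le 8\alpha_V(j)\max\|\xi\|\max\|\zeta\|.
  \end{align}
\end{lemma}
\begin{proof}
  Put $a_{xy}:=P(\xi=x,\zeta=y)-P(\xi=x)P(\zeta=y)$. For all signs
  $s_x,t_y$, we have $|\sum a_{xy}s_xt_y|\le 4\alpha_V(j)$.
  Grothendieck's inequality states that replacing the products of
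  signs with inner products of vectors from the unit ball increases
  such a bound by at most a factor $K_G$, where $K_G<2$
  \cite{Krivine79}.
\end{proof}

We apply this inequality in two ways: to decouple two distant blocks,
and to bound the second moment after decoupling.

\begin{lemma}
  \label{lemAlpha}
  Let $b\in(0,2]$, $\delta:=10^{-4}b$, and
  $n=\lceil M^{2/(2+b)}\rceil$. If $\alpha_V(j)\le\delta j^{-b}$ for
  all $j\ge 1$ then $u\ge 10^{-6}$.
\end{lemma}
\begin{proof}
  We may assume $u\le 1/8$. Put $\mu:=n\lambda=n^2/M$, so that
  $\mu\ge n^{1-b/2}\ge 1$. Let $S':=W\cap\{V_{2n+1},\ldots,V_{3n}\}$,
  $Z:=|S\cap S'|$, and $\tilde Z:=|S\cap\tilde S|$. We have
  $Z=\langle\mathbf 1_S,\mathbf 1_{S'}\rangle$ and
  $Z^2=\langle\mathbf 1_{S\times S},\mathbf 1_{S'\times S'}\rangle$,
  where the vectors have Euclidean norms at most $\sqrt n$ and $n$,
  respectively. Thus Lemma \ref{lemHilbert} gives
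  \begin{align}
    \label{Transfer}
    |\mean Z-\mean\tilde Z|&\le 8\delta n^{1-b}\le 8\delta\mu,
    &
    |\mean Z^2-\mean\tilde Z^2|&\le 8\delta n^{2-b}\le 8\delta\mu^2.
  \end{align}

  Outside an event of probability $u$, the size of $S$ is the number
  of non-blank terms among $V_1,\ldots,V_n$. So
  $\mean|S|\ge n/4-nu\ge n/8$, and
  \begin{align}
    \mean\tilde Z=\sum_w P(w\in S)^2\ge\frac{(\mean|S|)^2}{M}
    \ge\frac{\mu}{64}.
  \end{align}

  For the second moment, regard $e(w):=\ind{w\in\tilde S}$ as a vector
  in the space $L^2$ of the law of $\tilde S$. In particular,
  $e(*)=0$. By (\ref{Lambda}), $\|e(w)\|^2\le 4\lambda$, and the
  vector $\mean e(V_0)=q(\tilde S)$ has norm at most $4\lambda$. Since
  $\tilde Z\le\sum_{i=1}^n\ind{V_i\in\tilde S}$, Lemma
  \ref{lemHilbert} yields
  \begin{align}
    \mean\tilde Z^2\le\sum_{i,j=1}^n\mean\langle e(V_i),e(V_j)\rangle
    \le 4\mu+16\mu^2+64\mu\sum_{j=1}^{n-1}\alpha_V(j).
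  \end{align}
  For $j\le n$, we have $j^{-b}\le n^{1-b/2}j^{-1-b/2}$. Hence the
  last sum is at most $\delta(1+2/b)\mu\le 4\cdot 10^{-4}\mu$.
  Together with (\ref{Transfer}), these estimates give
  $\mean Z\ge\mu/128$ and $\mean Z^2\le 21\mu^2$. Finally,
  $u\ge P(Z>0)\ge(\mean Z)^2/\mean Z^2\ge 10^{-6}$.
\end{proof}

\section{Upper bound by R\'enyi entropies}
\label{secUpper}

From now on, for a given $k$, we write $Y_i:=X_{i+1}^{i+k}$ and denote
the law of $Y_0$ by $p$. We will select a set of nearly equiprobable
strings and record sparse visits to it. The first lemma selects the
set.

\begin{lemma}
  \label{lemFlat}
  Let $\gamma\in(1,\infty]$, $x,y>0$, and $H:=H_\gamma(X_1^k)$. There
  is a set $W$ of $M<\infty$ strings with $m:=p(W)>0$ such that
  $p(w)\le 2m/M$ for $w\in W$ and
  \begin{align}
    x\log M-y\log m\le\max\{x,y(1-1/\gamma)\}H+O(\log(2+H)),
  \end{align}
  where the constant depends only on $\gamma$, $x$, and $y$.
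\end{lemma}
\begin{proof}
  For $\gamma=\infty$, take a single most likely string. Otherwise
  $\sum_w p(w)^\gamma=e^{-(\gamma-1)H}$, and the strings with
  $p(w)^{\gamma-1}\le\frac12e^{-(\gamma-1)H}$ contribute at most half
  of this sum. The other strings lie in $J=O(1+H)$ classes of the form
  $\{w:2^{-j}<p(w)\le 2^{1-j}\}$. Let $W$ be the class that
  contributes most. Then $p(w)\le 2m/M$ on $W$ and
  $M(2m/M)^\gamma\ge e^{-(\gamma-1)H}/(2J)$. With $\sigma:=1-1/\gamma$,
  this reads
  \begin{align}
    \sigma\log M-\log m\le\sigma H+O(\log(2+H)).
  \end{align}
  Both $\log M$ and $-\log m$ are non-negative, so it suffices to
  multiply by $\max\{x/\sigma,y\}$.
\end{proof}

The second lemma says how soon a set is visited.

\begin{lemma}
  \label{lemHit}
  Let $W$ be a set of strings of length $k$ with $m:=p(W)>0$. Suppose
  that $\phi(g)\le 1/4$ or $\alpha(g)\le m/4$. Put $d:=k+g$ and
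  $r:=\lceil 1/m\rceil$. Then, with probability at least $1/4$, one of
  $Y_0,Y_d,\ldots,Y_{(r-1)d}$ belongs to $W$.
\end{lemma}
\begin{proof}
  Call this probability $v$. Splitting according to the last visit,
  under either assumption we obtain
  \begin{align}
    v\ge rP(Y_0\in W;\ Y_d,\ldots,Y_{rd}\notin W)\ge rm(1-v-1/4).
  \end{align}
  Since $rm\ge 1$, this excludes $v<1/4$.
\end{proof}

The third lemma turns a positive probability into an almost sure
bound.

\begin{lemma}
  \label{lemBoost}
  Suppose that $\phi(n)\to 0$ or that $\alpha(n)=O(n^{-b})$ for some
  $b>0$. If $P(\rep_k\le n_k)\ge\delta>0$ for all large $k$ in a set
  $K\subset\mathbb{N}$, then $\log\rep_k\le\log n_k+O(\log k)$ almost
  surely along $K$.
\end{lemma}
\begin{proof}
  Take $t:=\lceil 4\delta^{-1}\log k\rceil$ consecutive windows of
  length $n_k+k$, separated by gaps of length $h$. Each window
  contains a repeated string of length $k$ with probability at least
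  $\delta$. If one of them does, then $\rep_k\le t(n_k+k+h)$. In the
  first case, take $h=k$. For large $k$, all windows fail with
  probability at most $(1-\delta+\phi(k))^t\le k^{-2}$. In the second
  case, take $h=\lceil k^{2/b}\rceil$. All windows fail with
  probability at most $(1-\delta)^t+t\alpha(h)=O(k^{-2}\log k)$. The
  Borel-Cantelli lemma concludes the proof.
\end{proof}

\begin{proposition}
  \label{propUpper}
  Bound (\ref{MainOne}) holds in cases (i)--(iii) of Theorem
  \ref{theoOne}.
\end{proposition}
\begin{proof}
  Put $x:=1/2$ in cases (i) and (ii), and $x:=\max\{1/2,2/(2+b)\}$ in
  case (iii). Put $y:=1$ in case (i), and $y:=1+1/b$ otherwise. Then
  $c=\max\{x,y(1-1/\gamma)\}$. Take $W$, $M$, and $m$ from Lemma
  \ref{lemFlat}. The assumption of Lemma \ref{lemHit} holds with some
  $g=O(m^{1-y})$, uniformly in $k$. With $r$ and $d$ as in that lemma,
  the number $L:=rd$ satisfies $k\le L=O(km^{-y})$.

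  Let $V_i$ be the first of the strings $Y_{2iL+jd}$, $0\le j<r$, that
  belongs to $W$, and let $V_i:=*$ if there is none. This process is
  stationary. It satisfies (\ref{Flat}) by Lemma \ref{lemHit} and
  because $P(V_0=w)\le rp(w)\le 4/M$. Since $V_i$ is a function of
  $X_{2iL+1}^{2iL+L}$, we have
  \begin{align}
    \alpha_V(j)\le\alpha(jk),\qquad\beta_V(1)\le\beta(k).
  \end{align}
  So, for large $k$, Lemma \ref{lemBeta} applies in cases (i) and
  (ii), and Lemma \ref{lemAlpha} with exponent $\min\{b,2\}$ applies
  in case (iii). In each case $n=\lceil M^x\rceil$. A repeated element
  of $W$ among $V_1,\ldots,V_{3n}$ implies $\rep_k\le 7nL$. Hence
  $P(\rep_k\le 7nL)\ge 10^{-6}$, where
  \begin{align}
    \log(7nL)\le x\log M-y\log m+\log k+O(1).
  \end{align}
  Lemmas \ref{lemFlat} and \ref{lemBoost} now give (\ref{MainOne}).
\end{proof}

\section{Sandwiching the repetition time}
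\label{secSandwich}

In this section, the alphabet has $D<\infty$ symbols. Put
\begin{align}
  \kappa:=e^{-H_2(X_1^k)/2}=\Big(\sum_w p(w)^2\Big)^{1/2}\ge D^{-k/2}.
\end{align}
Proposition \ref{propUpper} will handle those $k$ for which $N_k$ is
not much smaller than $1/\kappa$. The next two lemmas handle the
others, where early recurrences come from dependence rather than from
chance.

\begin{lemma}
  \label{lemSandwichBeta}
  Suppose that $k\ge 2$, $N_k\kappa\le k^{-5}$, and
  $\beta(g)\le 1/(8N_k)$. Then $P(\rep_k\le 4N_k(k+g))\ge 1/4$.
\end{lemma}
\begin{proof}
  Decoupling $Y_0$ from $(Y_i)_{i\ge k+g}$, we get
  \begin{align}
    P(k+g\le\rec_k\le N_k)\le N_k\kappa^2+\beta(g)\le\frac{1}{2N_k}.
  \end{align}
  By the definition of $N_k$, the event $\{\rec_k\le k+g\}$ thus has
  probability $m\ge 1/(2N_k)$. It is determined by $X_1^{2k+g}$, and
  $\alpha(g)\le m/4$. Apply Lemma \ref{lemHit} to the corresponding
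  set of strings of length $2k+g$. There $r\le 2N_k$ and $d=2(k+g)$,
  which gives the claim.
\end{proof}

If $\phi(n)$ tends to zero slowly, early recurrences need not have a
short range. We show instead that they cannot come in large clusters.

\begin{lemma}
  \label{lemSandwichPhi}
  Suppose that $\phi(n)\to 0$. For all large $k$ such that
  $N_k\kappa\le k^{-5}$, we have $P(\rep_k\le 16kN_k)>1/4$.
\end{lemma}
\begin{proof}
  Put $n:=16kN_k$ and $d:=2k$, so that $n\kappa\le 16k^{-4}$. For
  large $k$, we have $\phi(k)\le 1/8$. Then conditioning on
  $Y_1,\ldots,Y_j$ changes the probability of an event determined by
  $(Y_i)_{i\ge j+d}$ by at most $1/8$.

  We first bound the sums $Q_j:=\sum_{i=1}^j p(Y_i)$ by a stopping
  argument in the style of Ottaviani and Hoffmann-J{\o}rgensen. Each
  term is at most $\kappa$ and has mean $\kappa^2$. Hence
  $P(Q_n>\kappa)\le n\kappa\le 1/8$. For $l\ge 0$, let $\tau_l$ be the
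  first $j$ with $Q_j>l(d+1)\kappa$. If $\tau_l=j$ then
  $Q_{j+d-1}\le l(d+1)\kappa+d\kappa$. In that case $\tau_{l+1}\le n$
  forces $\sum_{i=j+d}^{j+d+n-1}p(Y_i)>\kappa$, which has conditional
  probability at most $1/4$. By induction, $P(\tau_l\le n)\le 4^{-l}$.
  Take $l=k^2$. For large $k$, we have $nl(d+1)\kappa\le 1/8$ and
  $n\le 1/\kappa\le D^{k/2}$, so
  \begin{align}
    \label{Mass}
    P(nQ_n>1/8)\le 4^{-k^2}\le 1/n.
  \end{align}

  Next, let $S_j:=\{Y_1,\ldots,Y_j\}$, $A_j:=\{Y_j\in S_{j-1}\}$, and
  $K_j:=j-|S_j|$. Thus $K_j$ counts the indices $i\le j$ for which
  $A_i$ holds. It also counts the indices $i\le j$ for which $Y_i$
  reappears by time $j$. Hence
  \begin{align}
    \label{Count}
    \sum_{j=1}^n P(A_j)=\mean K_n\ge(n-N_k)P(\rec_k\le N_k)\ge 16k-1.
  \end{align}
  Let $B_j$ be the event that $Y_{j+d},\ldots,Y_{j+d+n-1}$ are
  distinct and lie outside $S_j$. On $B_j$, where $j\le n$, we have
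  $|S_n|\ge|S_j|+n-j-d+1$, and so $K_n-d<K_j\le K_n$. Different
  indices $j$ for which $A_j$ holds have different values of $K_j$.
  Therefore at most $d$ of the events $A_j\cap B_j$, $j\le n$, occur
  together.

  Suppose now that $P(\rep_k\le n)\le 1/4$. Since $p(S_j)\le Q_j$, on
  the event $\{nQ_j\le 1/8\}$ we have
  \begin{align}
    P(B_j|Y_1,\ldots,Y_j)\ge 1-\tfrac14-np(S_j)-\tfrac18\ge\tfrac12.
  \end{align}
  Combining this with (\ref{Mass}) and (\ref{Count}), we obtain
  \begin{align}
    2k\ge\sum_{j=1}^n P(A_j\cap B_j)
    \ge\frac12\sum_{j=1}^n P(A_j,\ nQ_j\le 1/8)\ge 8k-1,
  \end{align}
  which is a contradiction.
\end{proof}

\begin{proposition}
  \label{propSandwich}
  The almost sure bounds of Theorem \ref{theoTwo} hold.
\end{proposition}
\begin{proof}
  If $\rep_k\le n$ then one of $Y_0,\ldots,Y_{n-1}$ reappears within
  $n$ steps. So $P(\rep_k\le n)\le nP(\rec_k\le n)$. For
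  $n=\lfloor(N_k-1)/k^2\rfloor$, this is at most $k^{-2}$ by the
  minimality of $N_k$. Hence $\rep_k\ge N_k/(2k^2)$ for large $k$
  almost surely. This is the lower bound.

  For the upper bound, put $y:=1$ if $\phi(n)\to 0$, and $y:=1+1/b$ in
  the other case. Along those $k$ for which $N_k\kappa>k^{-5}$,
  Proposition \ref{propUpper} with $\gamma=2$ gives
  \begin{align}
    \log\rep_k\le y\log(1/\kappa)+O(\log k)\le y\log N_k+O(\log k).
  \end{align}
  Along the remaining $k$, apply Lemma \ref{lemBoost} after Lemma
  \ref{lemSandwichPhi}, or after Lemma \ref{lemSandwichBeta} with
  $g=O(N_k^{1/b})$.
\end{proof}

The second regime of this proof does occur.

\begin{example}[local copying]
  \label{exCopy}
  Fix $\epsilon\in(0,1)$. Let $G,G'\ge 1$ be independent with
  $P(G>j)=P(G'>j)=(1-\epsilon)^j$. A phrase consists of $G$ fair bits
  followed by a copy of the first $\min\{G,G'\}$ of them. Let
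  $(X_i)_{i\in\mathbb{Z}}$ be the stationary concatenation of
  independent phrases. The part of the current phrase emitted so far,
  with its copied symbols marked, is a Markov chain. From any state, a
  new phrase begins exactly three steps later with probability at
  least $\epsilon^2(1-\epsilon)$. This is a Doeblin condition, so
  $\phi(n)$ decays exponentially.

  Each fair bit is used at most twice. Conditioning on the positions
  of all phrases and copies, we get
  $H_\infty(X_1^k)\ge\frac k2\log 2$. On the other hand, a phrase with
  $G=k\le G'$ begins at position $1$ with probability proportional to
  $(1-\epsilon)^{2k}$, and then $\rec_k\le k$. Hence Proposition
  \ref{propSandwich} gives
  $\log\rep_k\le-2k\log(1-\epsilon)+O(\log k)$ almost surely.
\end{example}

\section{Lower bounds for the constants}
\label{secLower}

Memoryless sources account for the constant $c(\infty,\gamma)$.

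\begin{proposition}
  \label{propIID}
  If (\ref{MainOne}) holds for all IID processes over finite alphabets
  then $c\ge c(\infty,\gamma)$.
\end{proposition}
\begin{proof}
  Let one symbol have probability $1/2$ and let $D$ others have
  probability $1/(2D)$ each. Put $a:=\frac12\sqrt{1+1/D}$. Then
  $P(Y_0=Y_j)=a^{2k}$ for $j\ge k$, and $P(Y_0=Y_j)\le 2^{-k}\le a^k$
  for $0<j<k$. So $P(\rep_k\le n)\le n^2a^{2k}+nka^k$. Taking
  $n=\lfloor a^{-k}k^{-3}\rfloor$, we get
  $\log\rep_k\ge-k\log a-3\log k$ for large $k$ almost surely. For
  $D=1$, we have $H_\gamma(X_1^k)=k\log 2$, which forces $c\ge 1/2$.
  For every $D$, (\ref{Renyi}) gives
  $(1-1/\gamma)H_\gamma(X_1^k)\le k\log 2$. Letting $D\to\infty$
  forces $c\ge 1-1/\gamma$.
\end{proof}

The factors $1+1/b$ and $1/\theta$ come from burstiness, the mechanism
pointed out in \cite{Debowski23}. We overwrite fair bits with rare
long runs of zeros. These make the string of zeros likely, although
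one waits long to see it. Sparse modifications of a given process were
used by Shields \cite{Shields92} for the opposite purpose of creating
early repetitions.

\begin{proposition}
  \label{propBurst}
  Let $b>0$, $\theta\in(0,1]$, $s\in(0,1)$, and
  $\varepsilon(n):=\exp(-b(\log n)^\theta)$. There are a stationary
  binary process with $\beta(n)=O(\varepsilon(n))$ and
  $\hilb H_\infty(X_1^k)\le\theta s$, and integers $k_j\to\infty$,
  such that
  \begin{align}
    \label{BurstOne}
    \max\{H_\infty(X_1^{k_j}),\log N_{k_j}\}
    &\le(b+o(1))k_j^{\theta s},
    \\
    \label{BurstTwo}
    \log\rep_{k_j}&\ge k_j^s+(b-o(1))k_j^{\theta s}\quad\text{a.s.}
  \end{align}
\end{proposition}
\begin{proof}
  Define $\ell_{j+1}:=\lceil\exp(\ell_j^s)\rceil$. Choose the integer
  $\ell_1\ge 16$ so large that $\varepsilon(\ell_1)\le 1/2$ and, for
  all $j$, $\ell_{j+1}\ge 8\ell_j$ and
  $\varepsilon(\ell_{j+1})\le\varepsilon(\ell_j)/2$. Put
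  \begin{align}
    r_j:=\varepsilon(\ell_j)/\ell_j,\qquad
    d_j:=\lfloor 8^{-j}\ell_j\rfloor,\qquad
    k_j:=\ell_{j-1}.
  \end{align}
  Then $\log\ell_j=k_j^s+o(1)$ and $j=o(\log k_j)$. Let $U_i$ be fair
  bits and let $\xi_{j,t}$ be bits with $P(\xi_{j,t}=1)=r_j$, all
  independent, where $j\ge 1$ and $i,t\in\mathbb{Z}$. A burst of level
  $j$ starts at $t$ if $\xi_{j,t}=1$ and $\xi_{j,t'}=0$ for
  $t-\ell_j<t'<t$. It covers the positions $t,\ldots,t+d_j-1$. Starts
  of level $j$ are thus at least $\ell_j$ apart. Set $X_i:=0$ if $i$
  is covered by a burst, and $X_i:=U_i$ otherwise.

  \emph{Mixing.} The variable $X_i$ depends only on $U_i$ and on the
  bits $\xi_{j,t}$ with $i-2\ell_j<t\le i$. Resampling all $\xi_{j,t}$
  with $t\le 0$ produces a copy of $X_n^\infty$ that is independent of
  $X_{-\infty}^0$. This copy differs from $X_n^\infty$ only if an old
  or a new bit $\xi_{j,t}$ with $n-2\ell_j<t\le 0$ equals $1$. So, for
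  $n\ge 2$,
  \begin{align}
    \beta(n)\le\sum_{j:\,2\ell_j>n}4\ell_jr_j\le 8\varepsilon(n/2)
    =O(\varepsilon(n)).
  \end{align}

  \emph{Entropy.} Let $k\le d_j/2$. There are $d_j-k$ mutually
  exclusive starting points of a burst of level $j$ that covers
  $1,\ldots,k+1$. Hence
  \begin{align}
    P(X_1=\cdots=X_{k+1}=0)\ge(d_j-k)r_j(1-r_j)^{\ell_j}
    \ge 8^{-j-1}\varepsilon(\ell_j).
  \end{align}
  On this event $\rec_k=1$. Therefore
  \begin{align}
    \label{BurstEntropy}
    \max\{H_\infty(X_1^k),\log N_k\}\le b(\log\ell_j)^\theta+O(j)
    =(b+o(1))k_j^{\theta s}.
  \end{align}
  Since $k_j\le d_j/2$ for large $j$, we obtain (\ref{BurstOne}). For
  an arbitrary large $k$, take the least $j$ with $k\le d_j/2$. Then
  $k>d_{j-1}/2=k_j^{1-o(1)}$, and (\ref{BurstEntropy}) gives
  $H_\infty(X_1^k)\le k^{\theta s+o(1)}$.

  \emph{Repetitions.} Put $n_j:=\lfloor 1/(j^2r_j)\rfloor$. The
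  probability that a burst of level at least $j$ meets the interval
  $[1,n_j+k_j]$ is at most
  \begin{align}
    \sum_{l\ge j}(n_j+k_j+d_l)r_l\le 2j^{-2}+4\cdot 2^{-j}.
  \end{align}
  Condition on all the bits $\xi_{l,t}$ and suppose that no such burst
  occurs. For $l<j$, a window of length $k_j\ge\ell_l$ meets at most
  $3k_j/\ell_l$ bursts of level $l$. So at most
  $\sum_{l\ge 1}3\cdot 8^{-l}k_j<k_j/2$ positions are covered in any
  such window within the interval. For a window to equal a given
  earlier one, each of its uncovered bits must equal a prescribed
  earlier symbol. Revealing the bits from left to right, we see that
  this has probability at most $2^{-k_j/2}$. Thus
  \begin{align}
    P(\rep_{k_j}\le n_j)\le 2j^{-2}+4\cdot 2^{-j}+n_j^22^{-k_j/2}.
  \end{align}
  This is summable because $\log n_j=O(k_j^s)$. So, almost surely,
  $\rep_{k_j}>1/(j^2r_j)$ for large $j$, which yields
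  (\ref{BurstTwo}).
\end{proof}

\section{Hilberg exponents and the final step}
\label{secFinal}

It remains to bound the repetition time under memory of order
$\theta$. As in \cite{Debowski23}, we count the occurrences of a most
likely string. We bound a tail probability of $\rep_k$ rather than its
expectation, and this is what admits long memory.

\begin{proposition}
  \label{propMemory}
  Memory of order $\theta$ implies (\ref{MainThree}). If $\theta<1$
  and $\alpha(n)=O(e^{-(\log n)^\theta})$ then the process has memory
  of order $\theta$.
\end{proposition}
\begin{proof}
  Let $w$ be a most likely string of length $k$. Put
  \begin{align}
    t:=2H_\infty(X_1^k)+\log\Gamma_k+2\log k+1,\qquad
    n:=\lceil\exp(t^{1/\theta})\rceil.
  \end{align}
  Then $np(w)\ge 2$, so the Chebyshev inequality gives
  \begin{align}
    P(\rep_k\ge n)\le P(F_n(w)\le 1)
    \le\frac{4\var(F_n(w)/n)}{p(w)^2}
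    \le\frac{4\Gamma_ke^{-t}}{p(w)^2}\le\frac{4}{k^2}.
  \end{align}
  Hence $\log\rep_k\le t^{1/\theta}$ for large $k$ almost surely, and
  (\ref{MainThree}) follows.

  For the second claim, summing the covariances gives
  \begin{align}
    \var\big(F_n(x_1^k)/n\big)
    \le\frac2n\Big(k+\sum_{j=1}^n\alpha(j)\Big)
    =O\big(ke^{-(\log n)^\theta}\big),
  \end{align}
  because $j^{1/2}e^{-(\log j)^\theta}$ eventually increases to
  infinity.
\end{proof}

We can now collect the theorems. The bounds in Theorems \ref{theoOne}
and \ref{theoTwo} are Propositions \ref{propUpper} and
\ref{propSandwich}. Proposition \ref{propIID} shows that
$c\ge c(\infty,\gamma)\ge 1/2$ is necessary in all three cases of
Theorem \ref{theoOne}. Next, take the process of Proposition
\ref{propBurst} with $\theta=1$. It has
$\alpha(n)\le\beta(n)=O(n^{-b})$ and
$\log\rep_{k_j}\ge(1+b-o(1))k_j^s$. By (\ref{Renyi}) and
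(\ref{BurstOne}), both $(1-1/\gamma)H_\gamma(X_1^{k_j})$ and
$\log N_{k_j}$ are at most $(b+o(1))k_j^s$. So
$c\ge(1+1/b)(1-1/\gamma)$ is necessary in cases (ii) and (iii), and
the factor $1+1/b$ in Theorem \ref{theoTwo} is optimal. The inequality
$2/(2+b)\le c(b,\gamma)$ is clear for $b\ge 2$, and for $\gamma\ge 2$
it follows from $(1+b)(2+b)\ge 4b$.

Finally, (\ref{MainThree}) is part of Proposition \ref{propMemory}. By
the same proposition, the process of Proposition \ref{propBurst} with
$b=1$ and $\theta<1$ has memory of order $\theta$. For this process,
almost surely,
\begin{align}
  s\le\hilb\log\rep_k\le\theta^{-1}\hilb H_\infty(X_1^k)\le s,
\end{align}
which completes the proof of Theorem \ref{theoThree}.

\begin{thebibliography}{99}

\bibitem{BarrosOther19}
V.~Barros, L.~Liao, and J.~Rousseau. On the shortest distance between
orbits and the longest common substring problem. \emph{Adv. Math.},
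344:311--339, 2019.

\bibitem{Bradley05}
R.~C. Bradley. Basic properties of strong mixing conditions. A survey
and some open questions. \emph{Probab. Surveys}, 2:107--144, 2005.

\bibitem{ColletOther09}
P.~Collet, C.~Giardin\`a, and F.~Redig. Matching with shift for
one-dimensional Gibbs measures. \emph{Ann. Appl. Probab.},
19:1581--1602, 2009.

\bibitem{Debowski23}
{\L}.~D\k{e}bowski. Repetition and recurrence times: Dual statements
and summable mixing rates. arXiv:2306.14703, 2023.

\bibitem{DehlingPhilipp82}
H.~Dehling and W.~Philipp. Almost sure invariance principles for
weakly dependent vector-valued random variables. \emph{Ann. Probab.},
10:689--701, 1982.

\bibitem{KimOther10}
J.~H. Kim, R.~Montenegro, Y.~Peres, and P.~Tetali. A birthday paradox
for Markov chains with an optimal bound for collision in the Pollard
rho algorithm for discrete logarithm. \emph{Ann. Appl. Probab.},
20:495--521, 2010.

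\bibitem{Krivine79}
J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif
sur les sph\`eres. \emph{Adv. Math.}, 31:16--30, 1979.

\bibitem{OrnsteinWeiss93}
D.~S. Ornstein and B.~Weiss. Entropy and data compression schemes.
\emph{IEEE Trans. Inform. Theory}, 39:78--83, 1993.

\bibitem{RousseauTodd22}
J.~Rousseau and M.~Todd. Orbits closeness for slowly mixing dynamical
systems. arXiv:2209.06594, 2022.

\bibitem{Shaabanian26}
S.~Shaabanian. Almost sure asymptotics of the longest common
substring. arXiv:2612.01436, 2026.

\bibitem{Shields92}
P.~C. Shields. String matching: The ergodic case. \emph{Ann. Probab.},
20:1199--1203, 1992.

\bibitem{Szpankowski93}
W.~Szpankowski. Asymptotic properties of data compression and suffix
trees. \emph{IEEE Trans. Inform. Theory}, 39:1647--1659, 1993.

\bibitem{WynerZiv89}
A.~D. Wyner and J.~Ziv. Some asymptotic properties of the entropy of a
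stationary ergodic data source with applications to data compression.
\emph{IEEE Trans. Inform. Theory}, 35:1250--1258, 1989.

\bibitem{Zhao23}
B.~Zhao. Closest distance between iterates of typical points.
arXiv:2306.01628, 2023.

\end{thebibliography}

\end{document}
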